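# Minimax Transfer Error of Metric-Based Meta Learning: How Many Ways Can a Finite Pool of Classes Support?

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot classifiers are trained on dependent episodes assembled from a finite pool of $n$ base classes. We study $N$-way classification with independently drawn classes. We ask how closely a learned similarity function can match, in expected top-1 error, the best member of a given family of $2^d$ similarity functions. No margin, smoothness or realizability is assumed. Returning a member of the family costs order $\min\{1,\sqrt{Nd/n}\}$ in the worst case. We show that, when any similarity function may be returned, the minimax excess error over worst-case families is
$$(d/n)^{\min\{1/2,\;n/N\}},$$
up to an arbitrarily small relative change in the exponent. This holds for all $N,n\ge2$ and $10\log_2 n\le d\le n$, and the upper bounds need no condition on $d$. In this range the exponent $1/2$ persists up to $N=2n$, where not even one complete training episode exists, and it decreases beyond that point. The excess error can vanish exactly when $d=o(n)$ and $N=o(n\ln(n/d))$. For $n\ge2N$ the rate is $\Theta(\sqrt{d/n})$, attained by episodic empirical risk minimization followed by a random blacklist of support sets.

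## 1 Introduction

Meta learning uses earlier tasks to learn new ones from a few examples [1]. In few-shot classification, an $N$-way episode holds a support set from each of $N$ classes, and a query must be assigned to one of them. Metric-based methods score the query against each support set separately and return the class with the largest score [20, 22].

The theory of support/query training counts episodes. Chen et al. [4] and Guan, Liu and Lu [8] bound the transfer error at a rate given by the inverse square root of the number of independent episodes. The latter work also allows a dependency graph. In practice the dependence has a specific source: all episodes are built from one pool of $n$ base classes.

This pool contains only $\lfloor n/N\rfloor$ disjoint episodes. For a family of $2^d$ similarity functions, they give excess error $O(\sqrt{Nd/n})$, which is vacuous once $N\ge n/d$. Yet identification and retrieval systems often face more classes than they were trained on. How many ways can $n$ base classes support?

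We answer this question for the expected top-1 error of learners that output one similarity function. Our contributions are the following.

**(1)** If $n\ge2(N-1)$, episodic empirical risk minimization (ERM) with a random blacklist has excess error at most $6\sqrt{d/n}$ (Theorem 1). This saves a factor $N$ in base classes over every learner that returns a member of the family, in the worst case (Proposition 1).

**(2)** For all $n$ and $N$, a second algorithm attains the exponent $\min\{1/2,n/N\}$, up to any fixed relative loss (Theorem 2). Both bounds extend to families whose score comparisons have finite VC dimension (Corollary 1).

**(3)** If $n\ge2$ and $10\log_2n\le d\le n$, this exponent is optimal for worst-case families (Theorem 3). The lower bound covers every similarity function, whatever its architecture. It holds even if the learner knows the base classes exactly.

The results are statistical. Both algorithms optimize over the whole family, and we make no claim about running time.

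## 2 Related Work

**Generalization Bounds for Episodic Training.** The bounds in [4, 8] rest on uniform stability, for which sharp results are available under independence [3, 15]. Dependent episodes are treated in [8] through the forest complexity of [23]. Galanti, György and Hutter [6] sample classes independently, as we do. Their margin bound for nearest-center classifiers contains a term of order $N/\sqrt n$.

**Contrastive Learning.** With independent tuples, the dependence on the number of negatives can be logarithmic [13], but every tuple then needs fresh negatives. Hieu and Ledent [9, 10] analyze tuples reused from a pool, and their sample complexity grows linearly with the number of negatives. For smooth contrastive surrogates, bounds that improve with the number of negatives are known [14]. Our loss is the top-1 error itself.

**Extrapolation.** Zheng, Achanta and Benjamini [24] express multi-class accuracy as a moment and extrapolate it to more classes. The analogous problem of unseen species goes back to Good and Toulmin [7]. Extrapolation by a logarithmic factor is due to [16, 21]. Polyanskiy and Wu [17] found the exponent $\min\{1/2,n/N\}$ for that problem, and our one-dimensional lemmas (C.1 and D.2) adapt their complex-analytic method.

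Two obstacles separate those results from ours. First, a rare support set can outscore the correct one for most queries, so the accuracy of a given similarity function cannot be extrapolated in general. Second, a learner may improve on every member of the family, so hardness of estimation does not imply hardness of learning.

**Hubs and Other Tools.** Such high-scoring points are known as hubs [18], and banks of training queries are used in practice to suppress them [2]. Our blacklist argument is related to the fingerprints of Kleitman and Winston [12] and to the moment method for upper tails [11]. Our multivariate estimator borrows the sparse-grid idea of Smolyak [19].

## 3 Problem Formulation

**Classes and Episodes.** A class is a distribution $D$ on an input space $\mathcal X$, and an environment $\tau$ is a distribution over classes. A *record* $Z=(X,Y)$ is obtained by drawing $D\sim\tau$, and then independently a query $X\sim D$ and a support set $Y\sim D^K$. Let $\mu$ be the law of $Y$. The learner receives $n$ independent records. Our upper bounds hold for an arbitrary law of $(X,Y)$, so they also cover cross-modal retrieval. All maps are assumed measurable.

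**Transfer Error.** Fix $N\ge2$ and put $M=N-1$. A similarity function assigns a score $s(x,y)\in[-\infty,\infty)$ to a query and a support set. Its accuracy and transfer error are
$$a(s)=\mathbb P\big[s(X,Y)>s(X,Y_l')\text{ for all }l\le M\big],\qquad er(s)=1-a(s),$$
where the distractors $Y_l'\sim\mu$ are independent of each other and of $Z$. Prototypical networks, and matching networks without context embeddings, have this form.

**Minimax Excess Error.** Let $\{s_w:w\in\mathcal W\}$ be real-valued similarity functions with $|\mathcal W|\le2^d$, where $d\ge1$ is an integer. A learner returns a similarity function $\hat s$, possibly at random. It is *proper* if $\hat s$ belongs to the family. Define
$$\mathcal R(n,N,d)=\sup_{\mathcal X,\,K,\,\{s_w\}}\ \inf_{\text{learner}}\ \sup_\tau\ \Big(\mathbb E\,er(\hat s)-\min_w er(s_w)\Big),$$
and write
$$\kappa=\min\{1/2,\;n/N\},\qquad \varepsilon_*=(d/n)^\kappa .$$

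**Blacklists.** For a record $z=(x,y)$, the set of *rivals* is
$$G_w(z)=\{y':s_w(x,y')\ge s_w(x,y)\}.$$
For a set $H$ of support sets, let $s_{w,H}(x,y)$ equal $-\infty$ if $y\in H$ and $s_w(x,y)$ otherwise. Put
$$\alpha_w(H)=\mathbb E_Z\big(1-\mu(G_w(Z)\setminus H)\big)^M .$$
Then $\alpha_w$ is increasing in $H$, $\alpha_w(\emptyset)=a(s_w)$, and
$$a(s_{w,H})\ge\alpha_w(H)-\mu(H).\tag{1}$$
Our blacklists are unions of the rival sets of some training records. Membership is tested by comparing scores on those records.

## 4 Upper Bounds on the Transfer Error

### 4.1 The Parametric Rate When Classes Outnumber Ways

**Algorithm 1** (episodic ERM with a random blacklist)

1. Form $k=\lfloor n/(2M)\rfloor$ disjoint batches. Each holds $M$ records and a set $B$ of $M$ further support sets. Put $\eta=\sqrt{d/(kM)}$.
2. Say that $w$ *solves* a record $z$ if $G_w(z)$ misses the set $B$ of its batch. Choose $\hat w$ solving the most records.
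3. Mark each record independently with probability $1-e^{-\eta}$.
4. Pick a batch uniformly. Let $H$ be the union of $G_{\hat w}(z)$ over its marked records $z$ that $\hat w$ solves. Return $s_{\hat w,H}$.

**Theorem 1** *If $n\ge2(N-1)$, then for every family with $|\mathcal W|\le2^d$ and every environment, Algorithm 1 satisfies*
$$\mathbb E\,er(\hat s)\le\min_w er(s_w)+6\sqrt{d/n}.$$

**Remark 1** *ERM overfits by choosing a similarity function whose hubs happen to be absent from the training distractors. The records that it solves reveal where those hubs could be, and the blacklist removes them. On average at most $2N\sqrt{d/n}$ records are stored.*

### 4.2 An Arbitrary Number of Ways

When $N>n$, the accuracy has to be extrapolated. The next algorithm sorts support sets by how many queries they can capture, and it learns how many of the resulting layers to blacklist. The estimators $\Gamma_j^T$ are defined in Appendix C.2. Support sets are counted with multiplicity.

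**Algorithm 2** (layered extrapolation, with an integer parameter $J\ge4$). Set
$$p=\Big(1-\frac3J\Big)\kappa,\quad b=\Big\lfloor\frac pJ\ln\frac{\kappa n}d\Big\rfloor,\quad T=Jb,\quad r=\Big\lfloor\frac nJ\Big\rfloor,$$
$$D_j=e^{jb}/\kappa,\qquad m_j=\lceil2Tre^{-jb}\rceil .$$

1. From disjoint parts of the data take records $Z_1,\dots,Z_r$, a pilot sample $B_0$ of $r$ support sets, and a sample $B$ of $\mathrm{Poi}(pM)$ support sets. If the data run out or $b<1$, return any $s_w$.
2. For each $w$, call $i$ *live* if $|B_0\cap G_w(Z_i)|\le2T$. Let $\deg_w(y)$ be the number of live $i$ with $y\in G_w(Z_i)$. Layer 1 is $\{\deg_w\le D_1\}$. For $2\le l\le J$, layer $l$ is $\{D_{l-1}<\deg_w\le D_l\}$.
3. Let $k_{il}$ count the points of $B\cap G_w(Z_i)$ in layer $l$. Put $\hat u_j(w)=\frac1r\sum_{i\text{ live}}\Gamma_j^T(k_{i1},\dots,k_{ij})$.
4. Choose $(\hat w,\hat\jmath)$ maximizing $\hat u_j(w)-18T^2e^{-jb}$ over $\mathcal W\times[J]$.
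5. Draw independent uniform indices from $[r]$. Let $H_j(w)$ be the union of $G_w(Z_i)$ over the live $i$ among the first $m_j$ draws. Return $s_{\hat w,H}$ with $H=H_{\hat\jmath}(\hat w)$.

**Theorem 2** *For every $\zeta\in(0,1)$ there is $C_\zeta$ such that the following holds for all $n$, $N$ and $d$. Run Algorithm 1 if $n\ge2(N-1)$, and otherwise run Algorithm 2 with $J=\lceil4/\zeta\rceil$. Then for every family with $|\mathcal W|\le2^d$ and every environment,*
$$\mathbb E\,er(\hat s)\le\min_w er(s_w)+C_\zeta\,\varepsilon_*^{1-\zeta}.$$

**Remark 2** *High-degree layers correlate the training queries and make extrapolation noisy. We build $\Gamma_j^T$ so that the bias and variance caused by a layer are bounded by the accuracy gained from blacklisting. Hence an estimate can be unreliable only when a better blacklist is available.*

**Corollary 1** *Let $\mathcal W$ be arbitrary, and suppose the sets $\{(x,y,y'):s_w(x,y')\ge s_w(x,y)\}$ have VC dimension $v\ge1$. Then Theorems 1 and 2 hold with $d=\lceil7v\log_2(n+N)\rceil$, an infimum over $w$, and an extra term $2/n$.*

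## 5 Lower Bounds and the Minimax Exponent

### 5.1 Proper Learners

**Proposition 1** *For all $n$, $N$ and $d$ there is a family of $2^d$ similarity functions on which every proper learner has expected excess error at least $\frac1{62}\min\{1,\sqrt{Nd/n}\}$ in some environment.*

**Remark 3** *This covers episodic ERM and episode-level SGD, whether or not they are stable. No sharper treatment of the dependency between episodes can remove the factor $N$ from their worst-case excess top-1 error.*

### 5.2 Arbitrary Similarity Functions

**Theorem 3** *Let $N,n\ge2$ and $10\log_2n\le d\le n$. For every $\zeta\in(0,1)$ there is $c_\zeta>0$, depending only on $\zeta$, such that*
$$\mathcal R(n,N,d)\ge\max\Big\{\tfrac1{200}\sqrt{d/n},\ c_\zeta\,\varepsilon_*^{1+\zeta}\Big\}.$$
*The bound holds already for $K=1$, and even if the learner is given the distribution of each base class.*

Theorems 1–3 immediately give the following.

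**Corollary 2** *Let $N,n\ge2$ and $10\log_2n\le d\le n$. For every $\zeta\in(0,1)$,*
$$c_\zeta\,\varepsilon_*^{1+\zeta}\le\mathcal R(n,N,d)\le C_\zeta\,\varepsilon_*^{1-\zeta}.$$
*Within this range of parameters:*

1. *If $n\ge2(N-1)$, then $\mathcal R=\Theta(\sqrt{d/n})$.*
2. *If $d/n\to0$ and $N/n\to t\in(0,\infty)$, then $\ln\mathcal R/\ln(d/n)\to\min\{1/2,1/t\}$.*
3. *$\mathcal R\to0$ if and only if $d=o(n)$ and $N=o(n\ln(n/d))$.*

**Remark 4** *The families in Theorem 3 are worst-case constructions. For $N>2n$, the proof uses the fact that each support set is scored separately. It does not cover predictors that examine all test support sets jointly.*

## 6 Conclusion and Future Work

For worst-case families with $10\log_2n\le d\le n$, the minimax exponent of metric-based meta learning is $\min\{1/2,n/N\}$. The number of ways does not affect the exponent until it exceeds twice the number of base classes. We leave open the subpolynomial factors for $n<2(N-1)$, the exponent for families with $d<10\log_2n$, high-probability versions, and efficient implementations.

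# APPENDIX

## A Standard Facts

**(F1)** If $A$ is finite and $\mathbb Ee^{U_a}\le1$ for all $a\in A$, then $\mathbb E\max_aU_a\le\ln|A|$.

**(F2)** For $x\in[0,1]$, $0\le e^{-Mx}-(1-x)^M\le1/M$.

**(F3)** (Hoeffding's lemma.) If $U\in[0,1]$, then $\ln\mathbb Ee^{\eta U}\le\eta\,\mathbb EU+\eta^2/8$.

**(F4)** (Finner [5].) Let $f_1,\dots,f_r\ge0$ be functions of finitely many independent variables. Suppose each variable enters at most $D$ of them, where $D\ge1$. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^D)^{1/D}$.

## B Proof of the Parametric Rate

**Lemma B.1** *Fix $w$ and one batch of Algorithm 1. Let $C$ be the number of solved records and $A$ the number of marked records. Let $H$ be the union of the rival sets of the marked solved records. Then*
$$\mathbb E\exp\big(\eta C-\eta M\alpha_w(H)-M\eta^2/8\big)\le1,\qquad \mathbb E\exp\big(M\mu(H)-A\ln2\big)\le1 .$$

*Proof.* Write $G_i=G_w(Z_i)$, $\alpha=\alpha_w$ and $\gamma=e^\eta-1$. For $S\subseteq[M]$ let $H_S=\bigcup_{i\in S}G_i$ and $H_{S,i}=\bigcup_{l\in S,\,l<i}G_l$.

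Given the data, the set of marked solved records equals $S$ with probability
$$\mathbf 1\{B\cap H_S=\emptyset\}\,(1-e^{-\eta})^{|S|}e^{-\eta(C-|S|)}.$$
Multiplying by $e^{\eta C}$ and averaging over $B$ gives
$$\mathbb E\frac{e^{\eta C}}{(1+\gamma\alpha(H))^M}=\mathbb E\sum_S\frac{\gamma^{|S|}(1-\mu(H_S))^M}{(1+\gamma\alpha(H_S))^M}.$$
We have $1-\mu(H_S)\le\prod_{i\in S}(1-\mu(G_i\setminus H_{S,i}))$ and $\alpha(H_S)\ge\alpha(H_{S,i})$. So the right side is at most
$$\mathbb E\sum_S\prod_{i=1}^M\frac{\big[\gamma(1-\mu(G_i\setminus H_{S,i}))^M\big]^{\mathbf 1\{i\in S\}}}{1+\gamma\alpha(H_{S,i})}.$$
Sum over whether $M\in S$ and average over $Z_M$. By the definition of $\alpha$, the last factor becomes 1. Repeating this for $i=M-1,\dots,1$ shows that the expression equals 1. By (F3), $\ln(1+\gamma\alpha)\le\eta\alpha+\eta^2/8$, which proves the first inequality.

For the second, $e^{M\mu(H)}\le\sum_S\mathbf 1\{B\cap H_S=\emptyset\}e^{M\mu(H_S)}$, where $S$ ranges over the $2^A$ sets of marked indices. Given the marks and the records, each term has expectation at most 1. □

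**Proof of Theorem 1.** Let $m=kM\ge n/4$. We may assume $d\le m$. The batches are independent, so we can multiply each inequality of Lemma B.1 over the batches and apply (F1) over $w$. The expected number of records solved by $\hat w$ is at least $m\max_wa(s_w)$, and the expected number of marks is at most $m\eta$. Hence the returned blacklist satisfies
$$\mathbb E\alpha_{\hat w}(H)\ge\max_wa(s_w)-\frac d{\eta m}-\frac\eta8,\qquad\mathbb E\mu(H)\le\frac dm+\eta\ln2 .$$
By (1), the excess error is at most $3\sqrt{d/m}\le6\sqrt{d/n}$. □

## C Proof of the Extrapolation Bound

Put $\beta=\frac1{2p}-1$, so that $\beta\ge3/J$. Constants $C_J$ depend only on $J$. The symbol $Q$ denotes a quantity of the form $C_JT^{C_J}$. Both may change from line to line.

### C.1 Extrapolation from One Count

**Lemma C.1** *For each integer $t\ge0$ there is a real function $g_t$ on the nonnegative integers with $|g_t|\le(1+4/\beta)e^{\beta t}$ and*
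$$\big|\mathbb Eg_t(\mathrm{Poi}(p\lambda))-e^{-\lambda}\big|\le3e^{-t}(1-e^{-\lambda})\qquad\text{for all }\lambda\ge0 .$$

*Proof.* Define
$$\Phi(u)=\frac{4u\,e^{t(u-1)}}{(u-1)(u+1)^2},\qquad g_t(k)=1-\frac1{2\pi i}\int_{\operatorname{Re}u=1+\beta}\Big[1-\Big(1-\frac1{pu}\Big)^k\Big]\Phi(u)\,du .$$
This is real by conjugate symmetry. On the line $u=1+\beta+iv$ we have $|1-1/(pu)|=1$ and $|\Phi(u)|\le4e^{\beta t}/(\beta^2+v^2)$. The bound on $|g_t|$ follows.

For $k\sim\mathrm{Poi}(p\lambda)$, the bracket has mean $1-e^{-\lambda/u}$. Its modulus is at most $\min\{2,\lambda/|u|\}$ when $\operatorname{Re}u\ge0$. The averaged integrand is $O(|u|^{-2})$ in the strip $0\le\operatorname{Re}u\le1+\beta$, and it is continuous at $0$ because $\Phi(0)=0$. We may therefore move the contour to the imaginary axis.

The pole at $u=1$ contributes $1-e^{-\lambda}$. The remaining integral has modulus at most
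$$\frac{2e^{-t}}\pi\int_{\mathbb R}\frac{\min\{2|v|,\lambda\}}{(1+v^2)^{3/2}}\,dv\le\frac4\pi e^{-t}\min\{2,\lambda\}\le3e^{-t}(1-e^{-\lambda}).\qquad\square$$

### C.2 Extrapolation from Layered Counts

Let $h_0=g_0$ and $h_a=g_a-g_{a-1}$. By Lemma C.1,
$$|h_a|\le C_Je^{\beta a},\qquad|\mathbb Eh_a(\mathrm{Poi}(p\lambda))|\le12e^{-a}.$$
Put $\Gamma_0^t=1$. For $1\le j\le J$ and integers $(j-1)b\le t\le T$, define
$$\Gamma_j^t(k_1,\dots,k_j)=\sum_{a=0}^{t-(j-1)b}h_a(k_j)\,\Gamma_{j-1}^{t-a}(k_1,\dots,k_{j-1}).$$

**Lemma C.2** *Let $k_l\sim\mathrm{Poi}(p\lambda_l)$ be independent. Put $u_0=1$, $u_l=e^{-\lambda_1-\dots-\lambda_l}$ and*
$$V_j=\sum_{l=1}^je^{(l-1)b}(u_{l-1}-u_l).$$

*(i) $|\mathbb E\Gamma_j^t-u_j|\le Qe^{-t}V_j$.*

*(ii) For $l\le j$, the difference $X_l=\mathbb E[\Gamma_j^T\mid k_l,\dots,k_j]-\mathbb E[\Gamma_j^T\mid k_{l+1},\dots,k_j]$ satisfies*
$$|X_l|\le Qe^{\beta T},\qquad\mathbb E[X_l^2\mid k_{l+1},\dots,k_j]\le Qe^{2\beta T}e^{-(l-1)b}V_j .$$

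*Proof.* (i) By independence and telescoping,
$$\mathbb E\Gamma_j^t-u_j=\sum_a\mathbb Eh_a(k_j)\big(\mathbb E\Gamma_{j-1}^{t-a}-u_{j-1}\big)+u_{j-1}\big(\mathbb Eg_{t-(j-1)b}(k_j)-e^{-\lambda_j}\big).$$
The last term has modulus at most $3e^{-t}e^{(j-1)b}(u_{j-1}-u_j)$. Induction on $j$ gives the claim with the factor $(12(T+1))^j$.

(ii) Let $q=u_{l-1}+e^{-(l-1)b}V_{l-1}$. Then $q\le1$, because $e^{-(l-1)b}V_{l-1}\le1-u_{l-1}$. Unrolling the recursion writes $\mathbb E[\Gamma_j^T\mid k_l,\dots,k_j]$ as a sum of at most $(T+1)^J$ terms
$$h_{a_l}(k_l)\cdots h_{a_j}(k_j)\,\mathbb E\Gamma_{l-1}^t,\qquad t=T-a_l-\dots-a_j\ge(l-1)b .$$
By (i), $|\mathbb E\Gamma_{l-1}^t|\le Qq$. So the sum has modulus at most $Qe^{\beta T}q$, which gives the bound on $|X_l|$.

For any function $\phi$ we have $\operatorname{Var}\phi(k_l)\le4\|\phi\|_\infty^2\,\mathbb P(k_l\ne0)$. Finally,
$$q^2\,\mathbb P(k_l\ne0)\le q(1-e^{-\lambda_l})\le e^{-(l-1)b}V_l\le e^{-(l-1)b}V_j.\qquad\square$$

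### C.3 Analysis of Algorithm 2

**Proof of Theorem 2.** We may assume $d\le n$, and by Theorem 1 also $n<2M$. Since $\kappa^{-p}\le2$, the choice of $b$ gives
$$e^{T/p}\le\kappa n/d,\qquad e^{-T}\le2e^J\varepsilon_*^{1-3/J}.\tag{2}$$
If $b$ is below a constant depending on $J$, then $\varepsilon_*$ is bounded below and the claim is trivial. So assume that $b$ is large. Then
$$\sqrt{d/n}\le e^{-T},\qquad e^T\le n/(2J)\le r\le M .$$
Since $pM\le(1-3/J)n$, Chebyshev's inequality shows that the data run out with probability at most $J^2/n$. At this cost we treat $B$ as a Poisson process of intensity $pM\mu$, independent of the records and of $B_0$.

*Step 1: estimation error.* Condition on $Z_1,\dots,Z_r$ and $B_0$, and fix $(w,j)$. For live $i$, let $\lambda_{il}$ be $M$ times the $\mu$-measure of the part of $G_w(Z_i)$ in layer $l$. Define $u_{il}$, $V_{ij}$ and $X_{il}$ as in Lemma C.2. Let $\bar u_l(w)$ and $\bar V_j(w)$ be the sums of $u_{il}$ and $V_{ij}$ over live $i$, divided by $r$.

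The live rival sets cut the layers into finitely many cells, whose counts are independent. A cell of layer $l$ lies in at most $D_l$ of these sets. Put $\theta=e^{-(2\beta+1)T}/D_1$. Then $|\theta D_lX_{il}|\le Qe^{-b}\le1$.

Apply (F4) conditionally on the counts in the layers above $l$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $D_le^{-(l-1)b}=D_1$, we obtain
$$\ln\mathbb E\big[e^{\pm\theta\sum_iX_{il}}\,\big|\,\text{layers above }l\big]\le\theta^2D_1Qe^{2\beta T}\,r\bar V_j=\theta r\,Qe^{-T}\bar V_j .$$
Integrate out the layers $l=1,\dots,j$ in turn, add the bias from Lemma C.2(i), and apply (F1). This gives a random variable $\Xi$ such that, for all $(w,j)$,
$$|\hat u_j(w)-\bar u_j(w)|\le\Xi+Qe^{-T}\bar V_j(w),\qquad\mathbb E\Xi\le\frac{\ln(2J2^d)}{\theta r}\le C_Je^{b-T}.\tag{3}$$
The last inequality uses $2\beta+2=1/p$ and (2).

*Step 2: selection.* Put $L=18T^2$ and
$$\Psi_j(w)=\bar u_j(w)-Le^{-jb},\qquad\Psi^*=\max_{w,j}\Psi_j(w),\qquad\Delta_j(w)=\Psi^*-\Psi_j(w).$$
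For $2\le l\le j$ we have $\bar u_{l-1}\le\Psi^*+Le^{-(l-1)b}$ and $\bar u_l\ge\bar u_j\ge\Psi_j$. Also $\bar u_0-\bar u_1\le1$. Hence
$$\bar V_j\le JL+Je^{T-b}\Delta_j .$$
For large $b$, (3) becomes $|\hat u_j-\bar u_j|\le\Xi+Qe^{-T}+\Delta_j/2$. Comparing $(\hat w,\hat\jmath)$ with a maximizer of $\Psi$ gives
$$\Delta_{\hat\jmath}(\hat w)\le4\Xi+Qe^{-T}.$$

Let $w^*$ maximize $a(s_w)$. For $x\in[0,1]$,
$$e^{-Mx}\,\mathbb P(\mathrm{Bin}(r,x)>2T)\le e^{-Mx}4^{-T}(1+x)^r\le4^{-T}.$$
Since $u_{iJ}\ge e^{-M\mu(G_{w^*}(Z_i))}$ for live $i$, it follows that $\mathbb E\bar u_J(w^*)\ge a(s_{w^*})-4^{-T}$. Therefore
$$\mathbb E\Psi_{\hat\jmath}(\hat w)\ge a(s_{w^*})-C_Je^{b-T}.\tag{4}$$

*Step 3: the returned blacklist.* Define
$$A_j(w)=\frac1r\sum_{i=1}^r\exp\big(-M\mu(G_w(Z_i)\setminus H_j(w))\big).$$
We need three estimates.

(a) *The blacklist covers the discarded layers.* Since $e^{-x-y}\ge e^{-x}-y$ for $x,y\ge0$,
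$$A_j(w)\ge\bar u_j(w)-\frac Mr\int_{\deg_w>D_j}\deg_w(y)\,\mathbf 1\{y\notin H_j(w)\}\,d\mu(y).$$
Given the data, $y\notin H_j(w)$ has probability at most $e^{-m_j\deg_w(y)/r}$. Moreover $m_jD_j/r\ge2T/\kappa\ge1$ and $M/r\le2J/\kappa$. So the subtracted term has conditional mean at most
$$\frac MrD_je^{-2T/\kappa}\le2J\kappa^{-2}e^{T-2T/\kappa}\le2Je^{-T}.$$
This applies to $(\hat w,\hat\jmath)$, which is chosen before the indices are drawn.

(b) *The average $A_j$ generalizes.* Fix $(w,j)$. Condition on $B_0$, the first $m_j$ indices, and the records with those indices. Then $H_j(w)$ is fixed, and the other records are independent draws. The drawn records contribute at most $m_j/r$. By (F3), (F1) and (F2),
$$\mathbb E\alpha_{\hat w}(H)\ge\mathbb E\Big[A_{\hat\jmath}(\hat w)-\frac{m_{\hat\jmath}}r\Big]-\sqrt{\frac{\ln(J2^d)}{2r}}-\frac1M .$$

(c) *The blacklist is small.* For any set $F$ independent of $B_0$, $\mathbb E[2^{-|B_0\cap F|}e^{r\mu(F)/2}]\le1$. Given the records and the indices, $H_j(w)$ is one of at most $2^{m_j}$ such sets. It contains at most $2Tm_j$ points of $B_0$. Thus
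$$\mathbb E\exp\big(r\mu(H_j(w))/2-(2T+1)m_j\ln2\big)\le1 .$$
By (F1), $\mathbb E\mu(H)\le2\ln(J2^d)/r+5T\,\mathbb Em_{\hat\jmath}/r$.

We have $m_j/r\le3Te^{-jb}$, so $(5T+1)m_j/r\le Le^{-jb}$. Combining (a)–(c) with (1) gives
$$\mathbb Ea(\hat s)\ge\mathbb E\Psi_{\hat\jmath}(\hat w)-C_Je^{-T}.$$
By (4) and (2), the excess error is at most $C_Je^{-(1-1/J)T}\le C_J\varepsilon_*^{1-4/J}$. □

**Proof of Corollary 1.** Draw $U=n(n+N)^2$ independent records. Sample the $n$ training records and the $N$ test records from their empirical law. With probability at least $1-1/n$ no index repeats, so this experiment is within total variation $1/n$ of the true one.

Condition on the $U$ records. By Sauer's lemma, the comparisons between a record and a support set take at most $(U^2+1)^v\le2^d$ patterns. Both algorithms, and the success of their outputs, depend on $w$ only through this pattern. The proofs above allow any law of the records and any choice among maximizers, so they apply to the empirical law. Transferring the errors of $\hat s$ and of a fixed $s_w$ back to the true law costs $1/n$ each. □

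## D Proof of the Lower Bounds

### D.1 Proper Learners

**Proof of Proposition 1.** Each class is a point mass carrying a uniform identifier in $[0,1]$ and a type. In environment $\theta\in\{\pm1\}^d$, type $(l,c)\in[d]\times\{\pm1\}$ has probability $(1-\gamma c\theta_l)/(2dN)$. A default type takes the remaining mass.

For $w\in\{\pm1\}^d$, let $s_w(x,y)=1$ if the identifiers agree. Otherwise let it be 2 if $y$ has a type $(l,w_l)$, and 0 if not. Then $er(s_w)=1-(1-x_w)^M$, where
$$x_w=\frac{1-\gamma}{2N}+\frac{\gamma\,\mathrm{Ham}(w,\theta)}{dN}\le\frac1N .$$
The derivative of $1-(1-x)^M$ on $[0,1/N]$ is at least $N/(2e)$. So the excess error of $w$ is at least $\gamma\,\mathrm{Ham}(w,\theta)/(2ed)$.

Flipping one bit of $\theta$ changes the law of a class by squared Hellinger distance at most $2\gamma^2/(dN)$. Take $\gamma=\min\{1,\sqrt{Nd/(8n)}\}$. The two samples are then within total variation $1/2$. Assouad's lemma gives $\mathbb E\,\mathrm{Ham}(\hat w,\theta)\ge d/4$ for some $\theta$, so the excess error is at least $\gamma/(8e)$. □

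### D.2 A Family of Hard Environments

Fix $\xi\in(0,1)$, $\rho\in(0,1/2]$, $\Lambda\ge2$ and an integer $m\ge0$. Fix also a random variable $\lambda\ge0$ and a function $f$ with values in $[-1,1]$. Define
$$q_\lambda(\star)=1-e^{-\rho\lambda},\qquad q_\lambda(\pm1)=\rho e^{-\rho\lambda},\qquad q_\lambda(0)=(1-2\rho)e^{-\rho\lambda},$$
$$\psi_\lambda(t)=\big(1-(1-\xi)(q_\lambda(\star)+tq_\lambda(1))\big)^M,\qquad\omega(\lambda)=e^{-\rho\lambda}\int_0^1\big(\psi_\lambda(t)-\psi_\lambda(1+t)\big)dt .$$
Let $\chi^2(p)=\mathbb E\big(\mathbb E[f(\lambda)\mid k]\big)^2$, where $k\sim\mathrm{Poi}(p\lambda)$ given $\lambda$.

**Lemma D.1** *If $d\ge10\log_2n$ and $n\chi^2((n+m+1)\rho)\le d/4$, then*
$$\mathcal R\ge\frac{\xi(1-\xi)}\Lambda\,\mathbb E[f(\lambda)\omega(\lambda)]-n^{-3}-e_1-e_2,$$
*where*
$$e_1=(1+M\rho)\,\mathbb E\big[(\lambda+2)\mathbf 1\{\lambda>\Lambda-2\}\big],\qquad e_2=\mathbf 1\{m<M\}\frac{M\rho\,\mathbb E(\lambda+2)}{m+1}.$$

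*Proof. Construction.* Let $K=1$, $\mathcal W=[2^d]$, and let $U$ be large. There are two kinds of points. A *name* is an element of $[U]$. A *card* consists of a sign vector $o\in\{\pm1\}^{\mathcal W}$ and a label in $\{0,+1,-1,\star,\diamond\}$ for each name.

In environment $w$, a class is generated as follows. Draw $\lambda$, a uniform name and a uniform $o$, independently. Give the card independent labels with law $q_\lambda$ at all other names. At the class's *own* name, the label is

- $c\in\{\pm1\}$ with probability $(1+c\,o_wf(\lambda))\,q_\lambda(c)/(\rho\Lambda)$;
- $\star$ with probability $\mathbf 1\{\lambda\le\Lambda-2\}\,q_\lambda(\star)/(\rho\Lambda)$;
- $\diamond$ otherwise.

The probabilities in the first two items sum to at most $2/\Lambda+(\Lambda-2)/\Lambda=1$. The class puts mass $\xi$ on its card and mass $1-\xi$ on its name. The *null* environment is obtained by replacing $f$ with 0.

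Next we hide the labels at unobserved names. Let $\Omega$ be the finite set of cards and names. Form a symmetric matrix $S$ whose card–name entries code the five labels by $0,\dots,4$, and whose other entries vanish. The matrix $I+S/(5|\Omega|)$ is positive definite, so it is the Gram matrix of unit vectors in $\mathbb R^{|\Omega|}$. Apply a Haar-random orthogonal map to these vectors, as part of the environment.

An input shows its vector, its kind, its sign vector if it is a card, and an independent uniform tag in $[0,1)$. Given their Gram matrix, the vectors of any observed points are uniformly distributed over all configurations with that Gram matrix. So they reveal only which points coincide and the labels between observed cards and observed names. We give the learner both points of every base class.

Let $s_w$ be the tag of the support plus a priority. The priority is 5 for coinciding points, 4 for label $\diamond$, 3 for label $\star$, 1 for labels $\pm1$, and 0 otherwise. It is raised from 1 to 2 when the query is a card and the label equals $o_w$. This family does not depend on the orthogonal map.

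As $U\to\infty$, the $n+N$ classes have distinct names and cards with probability tending to 1. Since $\mathcal R$ is a supremum over families, we may work in this limit. Call a distractor *related* if it is of the kind opposite to the query and their label is nonzero. Let $E$ be the event that $\hat s$ ranks the true support strictly above all related distractors. Then $\mathbb Ea(\hat s)\le\mathbb P(E)$.

*Step 1: the benchmark.* Let $a_0$ be the accuracy of $s_w$ in the null environment. It does not depend on $w$. Passing to environment $w$ matters for $s_w$ only if the query is a card and the true support is its name. This has probability $\xi(1-\xi)$.

In that case, mass $f(\lambda)e^{-\rho\lambda}/\Lambda$ moves from priority 1 to priority 2. The winning probabilities at these priorities are $\int_0^1\psi_\lambda(1+t)dt$ and $\int_0^1\psi_\lambda(t)dt$. So the accuracy of $s_w$ in environment $w$ is
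$$a_0+\xi(1-\xi)\Lambda^{-1}\,\mathbb E[f(\lambda)\omega(\lambda)].$$

*Step 2: the null environment.* We show that $\mathbb P_0(E)\le a_0+e_1$. If the true support coincides with the query or has label $\diamond$, then $s_w$ is surely correct.

Otherwise, shuffle the $N$ supports. Condition on all observed points and on the values of $\lambda$ of the observed cards. Let $\mathcal C$ be the set of supports having a nonzero label with the query. It consists of the true support and the related distractors. The posterior weight of a member of $\mathcal C$ is proportional to the probability of its label as an own label, divided by its probability under $q_\lambda$.

This ratio equals $1/(\rho\Lambda)$ for every member, unless the query or a member of $\mathcal C$ is a card with $\lambda>\Lambda-2$. Since $1-q_\lambda(0)\le\rho(\lambda+2)$, this exception has probability at most $e_1$. Outside it, the true support is uniform on $\mathcal C$. Then $E$ has conditional probability at most $1/|\mathcal C|$, and $s_w$ is correct with probability exactly $1/|\mathcal C|$.

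*Step 3: indistinguishability.* By Markov's inequality, there are more than $m$ related distractors with probability at most $e_2$. Outside this event, the conditional probability of $E$ is determined by the following observations:

- for each base card, its signs, its own label, and its labels at $n+m$ other names;
- the signs, labels and $\lambda$ of the true test class's card;
- the kinds, the tags, and the distractor cards' signs and labels at names other than their own.

Relatedness does not depend on the base cards, so their labels at related names are fresh draws from $q_\lambda$. The last group has the same law in all environments.

Let $c$ be a card's own label if that label is $\pm1$, and 0 otherwise. The likelihood ratio of environment $w$ to the null is
$$L_w=\big(1+c\,o_wf(\lambda)\big)\prod_{i=1}^n\big(1+c_i\,o_{i,w}\bar f_i\big).$$
Here $\bar f_i$ is the null conditional mean of $f(\lambda_i)$ given the observed labels of card $i$.

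An own label $\pm1$ has null likelihood $2e^{-\rho\lambda}/\Lambda$. This is $2/\Lambda\le1$ times the likelihood that one extra label is not $\star$. Moreover, $n+m+1$ labels with law $q_\lambda$ can be simulated from one count with law $\mathrm{Poi}((n+m+1)\rho\lambda)$: scatter that many points among the names, and put $\star$ on the names that are hit. The other labels have a law free of $\lambda$. Jensen's inequality therefore gives $\mathbb E_0[c_i^2\bar f_i^2]\le d/(4n)$.

The signs are independent, so $\mathbb E_0L_wL_{w'}=1$ for $w\ne w'$, and $\mathbb E_0L_w^2\le2e^{d/4}$. For uniform $w$, the total variation distance from the null is at most
$$\tfrac12\big(2^{1-d}e^{d/4}\big)^{1/2}\le2^{-0.3d}\le n^{-3}.$$
Hence the learner's average accuracy is at most $a_0+e_1+e_2+n^{-3}$. Comparing with Step 1 proves the lemma. □

### D.3 A Signal That Is Nearly Invisible in Small Samples

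**Lemma D.2** *Let $\zeta\in(0,1/20]$ and $\nu=\lceil2/\zeta\rceil+2$. Let $\lambda$ have density $\pi(\lambda)=(\nu-1)(1+\lambda)^{-\nu}$. For every real $T\ge T_0(\zeta)$ there is $f$ with $|f|\le1$ such that*
$$\mathbb E[f(\lambda)e^{-\lambda}]\ge e^{-(1+\zeta)T},\qquad\chi^2(p)\le e^{-(1-2\zeta)T/p}\quad\text{for all }p\in(0,1].$$

*Proof.* On the right half-plane let
$$F(z)=(1+z)^{-2}\exp\big(-T/z-z^{-1/2}\big).$$
Since $|F(z)|\le|1+z|^{-2}$, the Paley–Wiener theorem gives a real function $\varphi$ on $[0,\infty)$ with Laplace transform $F$.

On the imaginary axis $|e^{-T/z}|=1$, and $e^{-z^{-1/2}}$ vanishes to infinite order at 0. Hence the $l$-th derivative of $v\mapsto F(iv)$ is bounded by $C_lT^l/(1+v^2)$. Fourier inversion and integration by parts give
$$|\varphi(\lambda)|\le C_lT^l(1+\lambda)^{-l}\qquad\text{for every }l,\tag{5}$$
where we may take $C_l\ge1$. Put $f=\varphi/(C_\nu T^\nu\pi)$. Then $|f|\le1$, and the first claim follows from $F(1)=e^{-T-1}/4$.

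Let $\varphi_k$ and $\pi_k$ be the integrals of $e^{-p\lambda}(p\lambda)^k/k!$ against $\varphi$ and $\pi$. Then $\chi^2(p)\le\sum_k\varphi_k^2/\pi_k$. Since $\pi$ is convex, Jensen's inequality for the Gamma law gives
$$\pi_k\ge p^{-1}\pi\big((k+1)/p\big)\ge p^\nu(k+2)^{-\nu}.$$

We have $\sum_k\varphi_kz^k=F(p(1-z))$, and $\operatorname{Re}\frac1{1-z}=\frac12$ on the unit circle. Parseval's identity gives $\sum_k\varphi_k^2\le e^{-T/p}$. In particular $|\varphi_k|\le1$. By (5) and the Poisson moment bounds, $\sum_k\varphi_k^2(k+2)^{\nu/\zeta}\le CT^C$, with $C$ depending only on $\zeta$. Hölder's inequality now yields
$$\chi^2(p)\le p^{-\nu}e^{-(1-\zeta)T/p}(CT^C)^\zeta .$$
Since $p^{-\nu}\le e^{\nu/p}$, the second claim holds for large $T$. □

### D.4 Proof of Theorem 3

The assumptions force $n\ge d\ge59$.

*The first bound.* In Lemma D.1 take $\lambda\equiv0$, $f\equiv\frac12\sqrt{d/n}$, $\xi=\frac12$, $\rho=1/N$, $\Lambda=2$ and $m=M$. Then $n\chi^2=d/4$ and $e_1=e_2=0$. Also $\psi_0(t)=(1-t/(2N))^M$ has derivative at most $-1/(4e)$ on $[0,2]$. Therefore
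$$\mathcal R\ge\frac1{64e}\sqrt{d/n}-n^{-3}\ge\frac1{200}\sqrt{d/n}.$$

*The second bound.* It suffices to prove it with exponent $1+9\zeta$ for $\zeta\le1/20$. The first bound covers $N\le2n$, and it also covers $n$ bounded in terms of $\zeta$. So assume that $N>2n$ and that $n$ is large. Below, $c$ and $C$ depend only on $\zeta$.

Take $\xi=\zeta$, $\rho=1/((1-\zeta)M)$ and $m=\lfloor\zeta n\rfloor$. Then
$$p:=(n+m+1)\rho\le(1+3\zeta)n/N<1 .$$
For a large constant $T_1\ge T_0(\zeta)$, put
$$T=\max\Big\{T_1,\ \frac{p\ln(4n/d)}{1-2\zeta}\Big\},\qquad\Lambda=e^{\zeta T}.$$
Take $\lambda$ and $f$ from Lemma D.2. Then $n\chi^2(p)\le d/4$, $e_1\le C\Lambda^{2-\nu}\le Ce^{-2T}$ and $e_2\le C/n$.

For $t\in[0,2]$,
$$M(1-\zeta)\big(q_\lambda(\star)+tq_\lambda(1)\big)=\lambda+t+O\big((\lambda+2)^2/M\big).$$
By (F2), $\omega(\lambda)=(1-e^{-1})^2e^{-\lambda}+O((\lambda+2)^2/M)$. Since $\mathbb E\lambda^2\le C$, Lemma D.1 gives
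$$\mathcal R\ge c\,e^{-(1+2\zeta)T}-Ce^{-2T}-C/n .$$
Choose $T_1$ so that the second term is at most half of the first.

We have $(1+2\zeta)(1+3\zeta)/(1-2\zeta)\le1+9\zeta$. Hence $e^{-(1+2\zeta)T}\ge c\,\varepsilon_*^{1+9\zeta}$, and $\varepsilon_*^{1+9\zeta}\ge n^{-3/4}$. The term $C/n$ is therefore negligible for large $n$, and $\mathcal R\ge c\,\varepsilon_*^{1+9\zeta}$. □
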